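\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title[Nonsmooth Natural Boundary Conditions]{Natural Boundary Conditions\\ in the Nonsmooth Calculus of Variations\\ on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We obtain an Euler--Lagrange inclusion, a natural boundary condition and a sharp quantitative Weierstrass condition for nonsmooth, extended-valued Lagrangians that depend on the end-point, on an arbitrary time scale. We also characterize the time scales on which the Weierstrass condition is necessary at every accumulation point.
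\end{abstract}

\maketitle

\section{Introduction}

The calculus on time scales treats differential, difference and $q$-difference equations within one framework \cite{BP}. Its variational branch goes back to \cite{Bohner,HZ04}. Malinowska and Torres \cite{MT} studied the case in which the Lagrangian $f(t,x,v,z)$ is evaluated at the free end-point $z=x(T)$. For a continuously differentiable $f$ and a scalar weak minimizer of class $C^1_{rd}$, their main theorem says that $p=f_v$ satisfies
\begin{equation}\label{classical}
p^\Delta=f_x,\qquad p(T)+\int_a^T f_z\,\Delta t=0 .
\end{equation}

\v{S}imon Hilscher and Zeidan \cite{HZ11} extended this to control problems whose data involve both end-points, by reduction to a weak maximum principle. Bourdin and Tr\'elat \cite{BT} proved a strong maximum principle on time scales, allowing parameters and end-point constraints, and state constraints were added in \cite{BB}. A Weierstrass condition for smooth Lagrangians, convex in $v$ at right-scattered points, is given in \cite{MT09}. All these works assume differentiability in the state and bounded velocities or controls. Moreover, the maximum condition of \cite{BT} holds at \emph{almost every} right-dense point, so it is empty when the time scale has Lebesgue measure zero, as the Cantor set does.

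For $\T=\R$ there is a mature nonsmooth theory \cite{Clarke05,IR,Mor,VZ}. We know of no counterpart on general time scales, and its Weierstrass condition does not carry over unchanged. Without smoothness the multiplier is not unique, so one has to combine several needle variations in prescribed proportions. The gaps of the time scale may make that impossible. A related obstruction was found by Mordukhovich and Shvartsman \cite{MS04} for sequences of uniform grids, where the approximate maximum principle can fail for nonsmooth costs (see also \cite{MS13}).

Section~\ref{sec:prm} collects the tools, and Section~\ref{sec:mr} contains the results. Theorem~\ref{thm:main} extends \eqref{classical} to absolutely continuous, vector-valued minimizers, to Lagrangians that are measurable in $t$, Lipschitz in $(x,z)$ and only lower semicontinuous in $v$, and to lower semicontinuous terminal costs. The inclusion it gives needs no convexification at right-scattered points. The same multiplier satisfies a new form of the Weierstrass condition: along a sequence of scales $s\to0$, the gaps of length at most $s$ at which the Weierstrass inequality fails by more than $\varepsilon$ have total length $O(s)$. This estimate is optimal (Examples~\ref{ex:q} and~\ref{ex:sub}). Theorem~\ref{thm:char} then determines exactly the time scales on which, for continuous Lipschitz Lagrangians, the inequality is necessary at every accumulation point. The Cantor set is one of them, and the time scale of $q$-calculus is not.

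Our proof builds on Clarke's decoupling idea \cite{Clarke93}, as developed in \cite{IR,VZ}, and on exact penalization. The partially convexified inclusion comes from \cite{Mor,IR}, and minimizers of a given radius from \cite{Clarke05}. The new ingredient is to tie the decoupling parameter to the graininess and to measure the set on which the decoupled minimizer differs from the given one. We claim no novelty for $\T=\R$ or for finite $\T$, and we do not treat control systems with state-dependent velocity sets.

\section{Preliminaries}\label{sec:prm}

Let $\T$ be a time scale, with jump operators $\sigma,\rho$ and graininess $\mu(t)=\sigma(t)-t$; see \cite{BP}. Fix $a<T$ in $\T$. The intervals $[a,T]$ and $I=[a,T)$ are taken in $\T$. The Lebesgue $\Delta$-measure on $I$ is the complete measure
\[
\nu(A)=\operatorname{Leb}(A)+\sum_{t\in A}\mu(t),
\]
and $\int_c^d h\,\Delta t=\int_{[c,d)}h\,d\nu$ \cite{CV}. Its atoms are the right-scattered points, and it is nonatomic on the right-dense points. The abbreviation ``a.e.'' and the spaces $L^1$, $L^\infty$ refer to $\nu$. Integrals without limits are over $I$. An \emph{arc} is a function $x(t)=x(a)+\int_a^t v\,\Delta\tau$ with $v\in L^1$. Then $x^\Delta=v$ a.e.\ and $x^\sigma(t)=x(a)+\int_{[a,t]}v\,d\nu$.

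\begin{definition}
For a set $A$ with $A\cap I$ measurable, and $s>0$, put
\[
m_A(s)=\nu\{t\in A\cap I:\ \mu(t)\le s\}.
\]
\end{definition}

We write $\B$ for the closed unit ball. Let $\varphi:\R^d\to(-\infty,\infty]$ be lower semicontinuous (lsc) and finite at $w$. A vector $\gamma$ is a \emph{regular subgradient} at $w$ if $\varphi(w+h)\ge\varphi(w)+\gamma\cdot h-o(|h|)$. Take regular subgradients $\gamma_j$ at points $w_j\to w$ with $\varphi(w_j)\to\varphi(w)$. The limits of $\gamma_j$ form the \emph{limiting subdifferential} $\partial\varphi(w)$. The limits of $\lambda_j\gamma_j$ with $\lambda_j\downarrow0$ form the \emph{singular subdifferential} $\partial^\infty\varphi(w)$. We use the following facts \cite[Chapters 8--10]{RW}.
\begin{itemize}
\item[(S1)] The same two sets are obtained if one allows $\gamma_j\in\partial\varphi(w_j)$.
\item[(S2)] At a local minimum, $0\in\partial\varphi(w)$. If $\varphi_1$ is $c$-Lipschitz near $w$, then $\partial^\infty\varphi_1(w)=\{0\}$ and $\partial(\varphi+\varphi_1)(w)\subset\partial\varphi(w)+c\B$.
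\item[(S3)] If $\varphi(y,v)\le\varphi(y',v)+c|y-y'|$ near a point and $(\beta,p)$ is a limiting subgradient there, then $|\beta|\le c$.
\item[(S4)] If $\psi$ is an increasing $C^1$ diffeomorphism of $\R$, then $\partial(\psi\circ\varphi)(w)=\psi'(\varphi(w))\,\partial\varphi(w)$.
\end{itemize}

We also use Ekeland's principle \cite{Ekeland}. If $\Phi$ is lsc and bounded below on a complete metric space $(X,d)$, $\Phi(w_0)<\infty$ and $\eta>0$, then some $\bar w$ satisfies $\Phi(\bar w)+\eta\,d(\bar w,w_0)\le\Phi(w_0)$ and minimizes $\Phi+\eta\,d(\cdot,\bar w)$. The next two lemmas are standard.

\begin{lemma}\label{lem:closure}
Let $\beta_j$ be measurable with $|\beta_j|\le k\in L^1$. A subsequence converges weakly in $L^1$, and pointwise at every right-scattered point, to some $\beta$. If $D(t)$ are compact sets and $\dist(\beta_j(t),\co D(t))\to0$ a.e., then $\beta(t)\in\co D(t)$ a.e.
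\end{lemma}

\begin{proof}
Apply the Dunford--Pettis theorem, and test with the indicator of an atom. By Mazur's lemma, convex combinations of the tails of the subsequence converge to $\beta$ a.e.
\end{proof}

\begin{lemma}\label{lem:env}
Let $\ell:\R^n\to(-\infty,\infty]$ be lsc, bounded below and finite somewhere. For $j\ge1$ put
\[
\ell_j(z)=\min_{z'}\{\ell(z')+j|z-z'|\}.
\]
Then $\ell_j$ is $j$-Lipschitz. For each $\gamma\in\partial\ell_j(z)$ there is a point $z'$ attaining the minimum such that $\gamma\in\partial\ell(z')$, and $|\gamma|=j$ if $z'\ne z$.
\end{lemma}

\begin{proof}
The Lipschitz bound is clear. If $z'$ attains the minimum, then $\ell_j(z+h)$ is at most $\ell(z'+h)+j|z-z'|$ and at most $\ell(z')+j|z+h-z'|$, with equality for $h=0$. This proves the claim for regular subgradients. If $z_i\to z$, the corresponding points $z_i'$ converge along a subsequence to some $z'$, and $\ell(z_i')\to\ell_j(z)-j|z-z'|$. By lower semicontinuity $z'$ attains the minimum for $z$ and $\ell(z_i')\to\ell(z')$. The claim follows in the limit.
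\end{proof}

\section{Main Results}\label{sec:mr}

We group the state and the end-point into one variable $y=(x,z)\in\R^{2n}$. The problem is to
\begin{equation}\label{vp}
\text{minimize}\quad \mathcal L[x]=\ell(x(T))+\int_a^T f\bigl(t,(x^\sigma(t),x(T)),x^\Delta(t)\bigr)\Delta t
\end{equation}
over the arcs $x:[a,T]\to\R^n$ with
\begin{equation}\label{bc}
x(a)=\alpha .
\end{equation}
Here $\ell:\R^n\to(-\infty,\infty]$ is lsc. The function $f:I\times\R^{2n}\times\R^n\to(-\infty,\infty]$ is measurable for the product of the $\nu$-measurable and Borel $\sigma$-algebras, and lsc in $(y,v)$. Subdifferentials of $f$ are taken in $(y,v)$. The problem of \cite{MT} has $n=1$ and $\ell=0$. Infinite values of $f$ and $\ell$ encode constraints on the velocity and on the end-point.

For $v\in L^1$ put $x_v(t)=\alpha+\int_a^t v\,\Delta\tau$ and $Y_v(t)=(x_v^\sigma(t),x_v(T))$. Then $\sup|Y_{v+h}-Y_v|\le\sqrt2\,\|h\|_1$. For every arc $p$ and $\zeta\in L^1$, Fubini's theorem gives
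\begin{equation}\label{parts}
\int\bigl[(p^\Delta,\zeta)\cdot(Y_{v+h}-Y_v)+p\cdot h\bigr]\Delta t
=\Bigl(p(T)+\int\zeta\,\Delta t\Bigr)\cdot\int h\,\Delta t .
\end{equation}

Fix an arc $\tilde x=x_{\tilde v}$ and write $\tilde y=Y_{\tilde v}$, $\tilde z=\tilde x(T)$ and $\tilde f(t)=f(t,\tilde y(t),\tilde v(t))$. We assume that $\tilde f\in L^1$ and $\ell(\tilde z)<\infty$. The regularity needed near $\tilde x$ is built into the next definition.

\begin{definition}\label{def:min}
Condition $(H_r)$ holds if there are $\delta>0$ and $k\in L^1$, $k\ge1$, such that:
\begin{itemize}
\item[(H1)] for a.e.\ $t$, all $y,y'\in\tilde y(t)+2\delta\B$ and all $v\in\tilde v(t)+r\B$,
\[
-k(t)\le f(t,y,v)\le f(t,y',v)+k(t)|y-y'|;
\]
\item[(H2)] $\mathcal L[x_v]\ge\mathcal L[\tilde x]$ whenever $\|v-\tilde v\|_\infty\le r$ and $\|v-\tilde v\|_1\le\delta$.
\end{itemize}
We call $\tilde x$ a \emph{local minimizer of radius} $R\in(0,\infty]$ if $(H_r)$ holds for every $r\in(0,R)$.
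\end{definition}

Given (H1), a weak local minimizer has some positive radius, and a strong one has radius $\infty$. End-point constraints call for a normality condition:
\begin{itemize}
\item[(Q)] For some $r_0\in(0,R)$ there is no unit vector $\pi\in\R^n$ with all of the following properties: $-\pi\in\partial^\infty\ell(\tilde z)$; $(0,\pi)\in\partial^\infty f(t,\tilde y(t),\tilde v(t))$ a.e.; and, for a.e.\ right-dense $t$, $\pi\cdot(w-\tilde v(t))\le0$ whenever $|w-\tilde v(t)|\le r_0$ and $f(t,\tilde y(t),w)<\infty$.
\end{itemize}
By (S2), condition (Q) is automatic for the free end-point problem $\ell=0$. It also holds for every $\ell$ if $f(t,\cdot,\cdot)$ is Lipschitz near $(\tilde y(t),\tilde v(t))$ for $t$ in a set of positive measure.

\subsection{Lagrangian approach}

For an arc $p$ define
\begin{gather*}
D^p(t)=\{\beta\in\R^{2n}:\ (\beta,p(t))\in\partial f(t,\tilde y(t),\tilde v(t))\},\\
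E_r^p(t)=\sup_{|w-\tilde v(t)|\le r}\bigl\{\tilde f(t)+p(t)\cdot(w-\tilde v(t))-f(t,\tilde y(t),w)\bigr\}\ge0 .
\end{gather*}
By (H1) and (S3), $D^p(t)$ is a compact subset of $k(t)\B$. The function $E_r^p$ measures the failure of the Weierstrass inequality. It is measurable by the projection theorem \cite[Theorem III.23]{CaV}, and
\begin{equation}\label{Elip}
E_r^p\le E_r^{p'}+r\sup|p-p'| .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\T$ be any time scale, and let $\tilde x$ be a local minimizer of radius $R$ for \eqref{vp}--\eqref{bc} that satisfies {\rm(Q)}. Let $s_i>0$, $s_i\to0$. Then there are an arc $p$, a function $\zeta\in L^1$ and a subsequence of $(s_i)$ for which the following hold.
\begin{itemize}
\item[(i)] Euler--Lagrange inclusion: $(p^\Delta(t),\zeta(t))\in\co D^p(t)$ a.e., and $(p^\Delta(t),\zeta(t))\in D^p(t)$ at every right-scattered $t\in I$.
\item[(ii)] Natural boundary condition:
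\[
-p(T)-\int_a^T\zeta(t)\,\Delta t\in\partial\ell(\tilde x(T)).
\]
\item[(iii)] Weierstrass condition: for every $r<R$ and $\varepsilon>0$, along the subsequence,
\[
\nu\{t\in I:\ \mu(t)\le s_i,\ E_r^p(t)>\varepsilon\}=O(s_i).
\]
\end{itemize}
In particular, $E_r^p(t)=0$ for a.e.\ right-dense $t$ and every $r<R$.
\end{theorem}

The last assertion follows from (iii) because $\mu=0$ at right-dense points. We write (iii)$_r$ for (iii) with one fixed $r$ and all $\varepsilon>0$. The proof rests on two lemmas.

\begin{lemma}\label{lem:lip}
Suppose that $(H_r)$ holds for one $r>0$ and that $\ell$ is Lipschitz. For every positive sequence $s_i\to0$ there are $p$, $\zeta$ and a subsequence satisfying {\rm(i)}, {\rm(ii)} and {\rm(iii)}$_r$.
\end{lemma}

\begin{proof}
We may assume $\ell=0$. Indeed, replace the time scale by $\{a-1\}\cup[a,T]$ and prescribe $x(a-1)=\alpha$. Let $f(a-1,(x,z),v)$ equal $\ell(z)$ for $v=0$ and $+\infty$ otherwise. The new point is right-scattered, so (i) gives $\zeta(a-1)\in\partial\ell(\tilde z)$. The boundary condition of the new problem is then (ii).

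\emph{Step 1: decoupling.} Put $K=\int k\,\Delta t$. Fix $\eta\in(0,\frac12]$ and $\theta>0$ with $\theta\le\delta/2$ and $K\theta/\eta\le\delta/2$. Let
\[
b(c)=\sqrt{1+c^2}-1,\qquad \psi(c)=c+\eta\,b(c),\qquad\psi(\infty)=\infty .
\]
Thus $c\le\psi(c)\le c+\eta|c|$ and $|\psi'-1|\le\eta$. Let $\Pi_t$ be the projection onto $\tilde y(t)+2\delta\B$, and define
\[
F(t,y,v)=\psi\bigl(f(t,\Pi_ty,v)-\tilde f(t)\bigr)\quad\text{if }|v-\tilde v(t)|\le r,
\]
with $F=+\infty$ otherwise. Then $F$ is lsc in $(y,v)$, is $\frac32k(t)$-Lipschitz in $y$, and is bounded below by an integrable function of $t$. On the complete space of pairs $(y,v)\in L^1\times L^1$ with $\|v-\tilde v\|_1\le\delta$, consider
\[
\Phi(y,v)=\int\Bigl[F(t,y,v)+\frac{k}{\theta}|y-Y_v|^2\Bigr]\Delta t .
\]
This functional is lsc by Fatou's lemma, and $\Phi(\tilde y,\tilde v)=0$. By (H2), $\int F(t,Y_v,v)\Delta t\ge0$. Since $-2d+d^2/\theta\ge-\theta$, we get $\Phi\ge-K\theta$. Ekeland's principle gives a pair $(\bar y,\bar v)$ that minimizes $\Phi(y,v)+\eta\|y-\bar y\|_1+\eta\|v-\bar v\|_1$ and satisfies
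\begin{equation}\label{ek}
\Phi(\bar y,\bar v)\le0,\qquad\|\bar v-\tilde v\|_1\le K\theta/\eta .
\end{equation}
Define
\[
\beta=(\xi,\zeta)=\frac{2k}{\theta}(Y_{\bar v}-\bar y),\qquad
p(t)=-\int_t^T\xi\,\Delta\tau-\int_a^T\zeta\,\Delta\tau .
\]
By \eqref{ek} and the Cauchy--Schwarz inequality, $\beta\in L^1$. Also $p^\Delta=\xi$ and $p(T)+\int\zeta\,\Delta t=0$.

\emph{Step 2: a pointwise inequality.} Compare $(\bar y,\bar v)$ with $(\bar y+e,\bar v+h)$, where $e,h$ are bounded and $\|h\|_1\le\delta/2$. Expand the square, and use \eqref{parts} together with $|e-(Y_{\bar v+h}-Y_{\bar v})|^2\le2|e|^2+4\|h\|_1^2$. The result is
\begin{equation}\label{int}
0\le\int G(t,e(t),h(t))\,\Delta t+\frac{4K}{\theta}\|h\|_1^2,
\end{equation}
where
\begin{multline*}
G(t,e,h)=F(t,\bar y(t)+e,\bar v(t)+h)-F(t,\bar y(t),\bar v(t))\\
-\beta(t)\cdot e-p(t)\cdot h+\eta|e|+\eta|h|+\frac{2k(t)}{\theta}|e|^2 .
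\end{multline*}
We claim that for a.e.\ $t$, all $e$, and all $h$ with $\mu(t)|h|\le\delta/2$,
\begin{equation}\label{point}
G(t,e,h)+\frac{4K}{\theta}\mu(t)|h|^2\ge0 .
\end{equation}
At a right-scattered $t$, use in \eqref{int} functions supported at $t$, and divide by $\mu(t)$. Suppose \eqref{point} fails on a non-null set of right-dense points. Measurable selection \cite[Theorems III.22, III.23]{CaV} gives a number $M$ and measurable $e,h$, bounded by $M$, with $G\le-1/M$ on a set of right-dense points of positive measure. Restrict $e,h$ to a subset of small measure $\tau>0$. Then \eqref{int} gives $0\le-\tau/M+4KM^2\tau^2/\theta$, which is false for small $\tau$. This proves the claim.

The left side of \eqref{point} vanishes at $(e,h)=0$. Hence, by (S2),
\begin{equation}\label{incl}
(\beta(t),p(t))\in\partial F(t,\bar y(t),\bar v(t))+2\eta\B\quad\text{a.e.}
\end{equation}
Now (S3) and \eqref{ek} yield
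\begin{equation}\label{bounds}
|\beta|\le3k,\qquad|p|\le6K,\qquad|\bar y-Y_{\bar v}|\le2\theta,\qquad
|\bar y-\tilde y|\le2\theta+\sqrt2K\theta/\eta<2\delta .
\end{equation}

\emph{Step 3: the exceptional set.} Put $c(t)=f(t,\bar y(t),\bar v(t))-\tilde f(t)$. By \eqref{ek}, $\int(c+\eta\,b(c))\Delta t\le0$. By (H1), (H2) and \eqref{bounds}, $\int c\,\Delta t\ge-2K\theta$. Hence $\int b(c)\Delta t\le2K\theta/\eta$. Let
\[
N=\{|\bar v-\tilde v|>\eta\}\cup\{|c|>\eta\}\cup\{k|\bar y-\tilde y|>\eta\}.
\]
Chebyshev's inequality gives $\nu(N)\le C_\eta\theta$, with $C_\eta$ independent of $\theta$.

Now choose $\theta=s/\eta$, where $s>0$ is so small that the conditions of Step~1 hold and $2rs\le\delta/2$. Take $t\notin N$ with $\mu(t)\le s$, outside the null set of Step~2. Let $|w-\tilde v(t)|\le r$. Inequality \eqref{point} with $e=0$ and $h=w-\bar v(t)$ gives
\[
\psi\bigl(f(t,\bar y(t),w)-\tilde f(t)\bigr)\ge d,\qquad d:=p(t)\cdot(w-\tilde v(t))-(1+6K+2r+16Kr^2)\eta .
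\]
Since $\psi^{-1}(d)\ge d-2\eta|d|$ and $k(t)|\bar y(t)-\tilde y(t)|\le\eta$, we obtain $E_r^p(t)\le C\eta$, where $C$ depends only on $K$ and $r$. Therefore
\begin{equation}\label{key}
m_{\{E_r^p>C\eta\}}(s)\le C_\eta s/\eta .
\end{equation}

\emph{Step 4: passage to the limit.} Carry out the construction with $\eta_j=2^{-j}$ and $s=s_i$, for all $i$ large in terms of $j$. Denote the results by $p_{j,i}$, $\beta_{j,i}$, $N_{j,i}$, and so on. By \eqref{bounds} the arcs $p_{j,i}$ are uniformly bounded and equicontinuous. Pass to a diagonal subsequence of $(s_i)$ along which $p_{j,i}\to p_j$ uniformly for every $j$. Then pass to a subsequence of the indices $j$ along which $p_j\to p$ uniformly.

Given $\varepsilon>0$, fix $j$ with $C\eta_j+r\sup|p_j-p|<\varepsilon$. By \eqref{Elip}, for large $i$ the set $\{E_r^p>\varepsilon\}$ lies in $\{E_r^{p_{j,i}}>C\eta_j\}$. So \eqref{key} gives (iii)$_r$.

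Finally, choose $i(j)$ with $\sup|p_{j,i(j)}-p_j|\le\eta_j$ and $\nu(N_{j,i(j)})\le\eta_j$. By the Borel--Cantelli lemma, a.e.\ $t$ belongs to only finitely many of the sets $N_{j,i(j)}$. For such $t$,
\[
\bar y(t)\to\tilde y(t),\qquad\bar v(t)\to\tilde v(t),\qquad c(t)\to0
\]
along this sequence. Eventually the projection and the velocity constraint in $F$ are inactive near $(\bar y(t),\bar v(t))$. By \eqref{incl}, (S4) and (S1), every cluster point of the bounded sequence $\beta_{j,i(j)}(t)$ lies in $D^p(t)$. Lemma~\ref{lem:closure} gives a weak limit $(\xi,\zeta)$ that lies in $\co D^p(t)$ a.e., and in $D^p(t)$ at right-scattered points. The relations $p^\Delta=\xi$ and $p(T)+\int\zeta\,\Delta t=0$ pass to the limit. This proves (i) and (ii).
\end{proof}

\begin{lemma}\label{lem:pen}
Suppose that {\rm(Q)} holds and that $(H_r)$ holds for some $r\ge r_0$. Then the conclusion of Lemma~\ref{lem:lip} is true for every lsc $\ell$.
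\end{lemma}

\begin{proof}
We may assume that $\delta\le1$ and that $\ell=+\infty$ outside $\tilde z+\B$. Then $\ell$ is bounded below. Let $F_0(t,y,v)=f(t,\Pi_ty,v)$ for $|v-\tilde v(t)|\le r$, and $F_0=+\infty$ otherwise. With $\ell_j$ as in Lemma~\ref{lem:env}, put
\[
\Phi_j(v)=\ell_j(x_v(T))+\int F_0(t,Y_v,v)\,\Delta t .
\]
These functionals are lsc on $L^1$ and bounded below uniformly in $j$.

Suppose first that, for some $j$, $\Phi_j\ge\mathcal L[\tilde x]$ on an $L^1$-neighborhood of $\tilde v$. Then $\ell_j(\tilde z)=\ell(\tilde z)$. Consequently $\tilde z$ is the only point attaining the minimum that defines $\ell_{j+1}(\tilde z)$, and Lemma~\ref{lem:env} gives $\partial\ell_{j+1}(\tilde z)\subset\partial\ell(\tilde z)$. Condition $(H_r)$ holds with $\ell_{j+1}$ in place of $\ell$ and a smaller $\delta$. Lemma~\ref{lem:lip} then completes the proof.

It remains to exclude the other case. In that case, for every $j$ there is a point within distance $1/j$ of $\tilde v$ at which $\Phi_j<\mathcal L[\tilde x]$. Ekeland's principle with $\eta=\sqrt j$ gives $v_j$ such that
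\[
\|v_j-\tilde v\|_1=O(j^{-1/2}),\qquad\Phi_j(v_j)<\mathcal L[\tilde x],
\]
and $v_j$ minimizes $\Phi_j+\sqrt j\,\|\cdot-v_j\|_1$. Apply Lemma~\ref{lem:lip} at $x_{v_j}$, with radius $2r$, terminal cost $\ell_j$ and Lagrangian $F_0+\sqrt j\,|v-v_j(t)|$. We obtain $p_j$, $\zeta_j$ with $|(p_j^\Delta,\zeta_j)|\le k$ and
\[
\gamma_j:=-p_j(T)-\int\zeta_j\,\Delta t\in\partial\ell_j(x_{v_j}(T)).
\]
In particular $|p_j+\gamma_j|\le2\int k\,\Delta t$.

For large $j$, (H2) gives $\mathcal L[x_{v_j}]>\Phi_j(v_j)$, that is, $\ell(x_{v_j}(T))>\ell_j(x_{v_j}(T))$. By Lemma~\ref{lem:env}, $|\gamma_j|=j$ and $\gamma_j\in\partial\ell(z_j)$, where $z_j$ attains the minimum. Since $j|z_j-x_{v_j}(T)|$ is bounded, $z_j\to\tilde z$. Along a subsequence, $v_j\to\tilde v$ a.e.\ and $-\gamma_j/j\to\pi$ with $|\pi|=1$. Then $p_j/j\to\pi$ uniformly.

Put $c_j=F_0(t,Y_{v_j},v_j)-\tilde f$. We have $\int c_j\,\Delta t+\ell(z_j)<\ell(\tilde z)$. By lower semicontinuity and dominated convergence, the negative part of $c_j$ tends to $0$ in $L^1$. Also $\liminf\ell(z_j)\ge\ell(\tilde z)$. Hence $\ell(z_j)\to\ell(\tilde z)$ and $c_j\to0$ in $L^1$. We may assume that $c_j\to0$ a.e.

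By (S1), $-\pi\in\partial^\infty\ell(\tilde z)$. By (i) and (S2), for a.e.\ $t$ and large $j$ there is $\beta_j\in k(t)\B$ with
\[
(\beta_j,p_j(t))\in\partial f(t,Y_{v_j}(t),v_j(t))+\sqrt j\,\B .
\]
Dividing by $j$ gives $(0,\pi)\in\partial^\infty f(t,\tilde y(t),\tilde v(t))$. Lastly, for a.e.\ right-dense $t$ and all $w\in\tilde v(t)+r\B$, the Weierstrass inequality for $p_j$ and (H1) give
\[
p_j(t)\cdot(w-v_j(t))\le f(t,\tilde y(t),w)+(2\delta+1)k(t)+2r\sqrt j .
\]
If $f(t,\tilde y(t),w)<\infty$, dividing by $j$ gives $\pi\cdot(w-\tilde v(t))\le0$. This contradicts (Q).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r_j\uparrow R$ with $r_j\ge r_0$. Apply Lemma~\ref{lem:pen} to $r_1,r_2,\dots$ in turn, refining the subsequence each time, and pass to the diagonal subsequence. We obtain pairs $(p_j,\zeta_j)$ satisfying (i), (ii) and (iii)$_{r_j}$ along one subsequence of $(s_i)$. Let $k$ be the function from $(H_{r_0})$. Then $|(p_j^\Delta,\zeta_j)|\le k$ for all $j$. The vectors $\gamma_j=-p_j(T)-\int\zeta_j\,\Delta t$ lie in $\partial\ell(\tilde z)$, and $|p_j+\gamma_j|\le2\int k\,\Delta t$.

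Suppose that $|\gamma_j|\to\infty$ along a subsequence. Divide by $|\gamma_j|$ in (i), in (ii) and in the Weierstrass inequality at right-dense points. Any cluster point $\pi$ of $-\gamma_j/|\gamma_j|$ then violates (Q). So $(\gamma_j)$ is bounded, and along a subsequence $p_j\to p$ uniformly and $(p_j^\Delta,\zeta_j)\to(p^\Delta,\zeta)$ weakly.

Limiting subdifferentials are closed sets. This gives (ii). It also shows that, for a.e.\ $t$, $D^{p_j}(t)\subset D^p(t)+o(1)\B$, so (i) follows from Lemma~\ref{lem:closure}. Given $r<R$ and $\varepsilon>0$, fix $j$ with $r_j\ge r$ and $r\sup|p_j-p|<\varepsilon/2$. By \eqref{Elip}, $\{E_r^p>\varepsilon\}\subset\{E_{r_j}^{p_j}>\varepsilon/2\}$, and (iii) follows.
\end{proof}

The smooth case is the main theorem of \cite{MT}.

\begin{corollary}
Let $\ell=0$. Let $f$ be $C^1$ in $(x,z,v)$, and bounded together with these derivatives on bounded sets. If $\tilde x$ is a weak local minimizer in the class $C^1_{rd}$, then $f_v$, evaluated along $\tilde x$, agrees a.e.\ with an arc $p$ satisfying \eqref{classical}.
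\end{corollary}

\begin{proof}
A measurable function bounded by $r$ is an a.e.\ limit of continuous functions bounded by $r$. By dominated convergence, minimality in $C^1_{rd}$ therefore implies (H2) for small $r$. Conditions (H1) and (Q) are clear, and $\partial f=\{\nabla f\}$.
\end{proof}

When $f_x$ and $f_v$ are rd-continuous along $\tilde x$, the identities $p=f_v$ and $p^\Delta=f_x$ hold on all of $I$. Writing $p(T)=p(\rho(T))+\int_{\rho(T)}^Tf_x\,\Delta t$ gives the boundary condition in the form used in \cite{MT}, with $f_v$ read as a left limit if $T$ is left-dense.

Taking $s_i=3^{-i}$ in Theorem~\ref{thm:main} gives a counting statement.

\begin{corollary}\label{cor:cantor}
Let $[a,T]$ be the Cantor set, and let the hypotheses of Theorem~\ref{thm:main} hold. There are $p,\zeta$ and an infinite set $S\subset\mathbb N$ with the following properties. We have $(p^\Delta,\zeta)\in D^p$ at every right-scattered point, and {\rm(ii)} holds. For each $r<R$ and $\varepsilon>0$, among the $2^{i-1}$ points with $\mu(t)=3^{-i}$, the number at which $E_r^p(t)>\varepsilon$ is bounded uniformly in $i\in S$.
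\end{corollary}

\begin{remark}
If $\ell$ and $f(t,\cdot,\cdot)$ are convex, then (i) and (ii) are also sufficient for a global minimum. To see this, integrate the subgradient inequality for $f$, use \eqref{parts}, and add the subgradient inequality for $\ell$.
\end{remark}

The next example shows that $O(s_i)$ cannot be replaced by $o(s_i)$, even for a scalar, autonomous, Lipschitz problem with a free end-point.

\begin{example}\label{ex:q}
Let $\T=\{3^{-k}:k\ge0\}\cup\{0\}$, $a=0$, $T=1$, $n=1$, $\alpha=0$, $\ell=0$, and
\[
f=3|z|+4\dist(v,\{-1,0,1\})-|v| .
\]
Given $v\in L^1$, let $\omega(t)$ be a point of $\{-1,0,1\}$ nearest to $v(t)$. The triangle inequality gives
\[
\mathcal L[x_v]\ge3\Bigl|\int\omega\,\Delta t\Bigr|-\int|\omega|\,\Delta t .
\]
Each gap is twice as long as all the smaller gaps together. Considering the largest gap on which $\omega\ne0$, we see that the right side is nonnegative. So $\tilde x=0$ is a global minimizer. Testing with $w=\pm1$ gives $E_1^p\ge1$ on $I$ for \emph{every} arc $p$. Hence $m_{\{E_1^p>1/2\}}(s)=m_I(s)\ge s/2$ for all $s\le1$.

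Now take the same Lagrangian on the Cantor set. The arc $\tilde x=0$ is a weak local minimizer, since $f\ge0$ for $|v|\le\frac12$. With $p=\zeta=0$ it satisfies (i), (ii) and, vacuously, the Weierstrass inequality at a.e.\ right-dense point. But again $E_1^p\ge1$ for every $p$. Corollary~\ref{cor:cantor} shows that $\tilde x$ is not a strong local minimizer.
\end{example}

\subsection{The Weierstrass condition at accumulation points}

Call the problem \emph{continuous} if $f$ is finite and continuous on $[a,T]\times\R^{2n}\times\R^n$, and Lipschitz in $(y,v)$ on bounded sets, uniformly in $t$. Then (Q) holds for every $\ell$. Let $\mathbb A$ be the set of accumulation points of $[a,T]$. If $\tilde x\in C^1_{rd}$ and $\tau\in\mathbb A$, then $(\tilde y(t),\tilde v(t))$ has a limit $(\hat y,\hat v)$ as $t\to\tau$, $t\in I\setminus\{\tau\}$. The Weierstrass condition at $\tau$ is
\begin{equation}\label{W}
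f(\tau,\hat y,w)\ge f(\tau,\hat y,\hat v)+p(\tau)\cdot(w-\hat v)\quad\text{for all }w\in\R^n .
\end{equation}
For smooth Lagrangians, conditions of this kind are obtained in \cite{MT09} without any restriction on the time scale. For Lipschitz Lagrangians, the lengths of the gaps decide the matter.

\begin{theorem}\label{thm:char}
The following statements about the time scale $[a,T]$ are equivalent.
\begin{itemize}
\item[(a)] There is a positive sequence $s_i\to0$ such that $m_J(s_i)/s_i\to\infty$ for every open interval $J\subset\R$ that meets $\mathbb A$.
\item[(b)] For every $n$, every continuous problem \eqref{vp}--\eqref{bc} and every local minimizer $\tilde x\in C^1_{rd}$ of radius $\infty$, there are $p,\zeta$ satisfying {\rm(i)}, {\rm(ii)}, and \eqref{W} at every $\tau\in\mathbb A$.
\end{itemize}
If {\rm(a)} fails, then {\rm(b)} fails for a global minimizer of a problem with $\ell=0$.
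\end{theorem}

\begin{proof}
Assume (a), and apply Theorem~\ref{thm:main} to its sequence. Suppose \eqref{W} fails at some $\tau$. By continuity there are $r$, $\varepsilon>0$ and an open interval $J\ni\tau$ such that $E_r^p>\varepsilon$ on $(J\cap I)\setminus\{\tau\}$. Removing $\tau$ changes $m_J(s)$ by at most $s$. So (iii) gives $m_J(s_i)=O(s_i)$ along a subsequence, contrary to (a).

Now assume that (a) fails. Enumerate as $J_1,J_2,\dots$ the open intervals with rational ends that meet $\mathbb A$. If $\limsup_{s\to0}\min_{j\le N}m_{J_j}(s)/s$ were infinite for every $N$, a diagonal choice would give (a). Hence there are $N$ and $C$ with
\begin{equation}\label{thin}
\min_{j\le N}m_{J_j}(s)\le Cs\quad\text{for all }s>0 .
\end{equation}
Choose $\tau_j\in J_j\cap\mathbb A$ and continuous functions $\chi_j\ge0$ with $\chi_j(\tau_j)=0$ and $\chi_j=1$ outside $J_j$. Take an integer $M>2C$ and put $n=NM$. Denote the standard basis of $\R^n$ by $e_{jl}$, with $j\le N$ and $l\le M$, and the sum norm by $|\cdot|_1$. Define
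\begin{gather*}
g(t,v)=\min\Bigl\{|v|_1,\ \min_{j,l}\bigl(|v-e_{jl}|_1+\chi_j(t)\bigr)\Bigr\},\qquad
\varphi(z)=\max_{j,l}z_{jl}-2\min_{j,l}z_{jl},\\
f(t,(x,z),v)=3g(t,v)+\frac{\varphi(z)}{T-a},\qquad\ell=0,\qquad\alpha=0 .
\end{gather*}
This problem is continuous. The function $\varphi$ is convex, and $3$-Lipschitz for $|\cdot|_1$.

We show that $\tilde x=0$, whose cost is $0$, is a global minimizer. Given $v\in L^1$, choose measurably a point $\omega(t)$ of $\{0\}\cup\{e_{jl}:t\in J_j\}$ nearest to $v(t)$ in $|\cdot|_1$. Then $g(t,v(t))\ge|v(t)-\omega(t)|_1$. Therefore $\mathcal L[x_v]\ge\varphi(z)$, where $z=\int\omega\,\Delta t$. The sets $S_{jl}=\{\omega=e_{jl}\}$ are pairwise disjoint, $S_{jl}\subset J_j$, and $z_{jl}=\nu(S_{jl})$. Suppose that $\varphi(z)<0$, and let $s=\max z_{jl}$. Then $s>0$ and $s/2<\nu(S_{jl})\le s$ for all $j,l$. Every $t\in S_{jl}$ has $\mu(t)=\nu(\{t\})\le s$. So $m_{J_j}(s)>Ms/2>Cs$ for every $j\le N$, contrary to \eqref{thin}. Thus $\mathcal L\ge0$.

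Let $p,\zeta$ satisfy (i) and (ii). Then $p$ is constant and $(T-a)\zeta(t)\in\partial\varphi(0)$ a.e. By convexity, $-p=\int\zeta\,\Delta t\in\partial\varphi(0)$. Hence
\[
-\sum_{j,l}p_{jl}\le\varphi(1,\dots,1)=-1,
\]
and some $p_{jl}$ is positive. Since $g(\tau_j,e_{jl})=g(\tau_j,0)=0$, inequality \eqref{W} fails at $\tau_j$ for $w=e_{jl}$.
\end{proof}

\begin{example}
Condition (a) holds for a real interval. It holds for the Cantor set, where $m_J(3^{-i})\ge c_J(2/3)^i$ for large $i$, with $c_J>0$. It holds for $\{1/k:k\in\mathbb N\}\cup\{0\}$, where $m_J(s)$ is of order $\sqrt s$. It fails for $\{q^{-k}:k\ge0\}\cup\{0\}$ with any $q>1$, because there $m_I(s)\le qs/(q-1)$.
\end{example}

Our last example shows that the passage to a subsequence in Theorem~\ref{thm:main} cannot be avoided.

\begin{example}\label{ex:sub}
Let $s_k=2^{-k^2}$. Build a time scale with exactly two accumulation points $\tau_1,\tau_2$ as follows. For each $k$ take a block of $k$ consecutive gaps of length $s_k$. Place the blocks with odd $k$ side by side, accumulating at $\tau_1$. Do the same with the even blocks at $\tau_2$, and separate the two groups by one further gap. Let $J_1,J_2$ be small disjoint open intervals about $\tau_1,\tau_2$.

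For $s_k\le s<s_{k-1}$, the interval whose parity is opposite to that of $k$ satisfies $m_J(s)\le\sum_{j>k}js_j=O(s)$. So \eqref{thin} holds with $N=2$. Consider the problem constructed in the proof of Theorem~\ref{thm:char}. For every pair $p,\zeta$ satisfying (i) and (ii), some set $\{E_r^p>\varepsilon\}$ contains a punctured neighborhood of $\tau_1$ or of $\tau_2$ in $I$. Then $m_{\{E_r^p>\varepsilon\}}(s_k)\ge ks_k$ for all large $k$ of one parity. Hence (iii) fails along the full sequence $(s_k)$.
\end{example}

\end{document}
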